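# Optimal Allocations for Distributed Storage Can Need Arbitrarily Many Share Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*—A coded data object of unit size is stored on $n$ nodes under a total budget $T$, and each node is available independently with probability $p$. It is known that the most reliable allocation may give different amounts to different nonempty nodes. We ask how many distinct amounts, or *share sizes*, can be needed. Our main result is that no fixed number suffices: for every $L\ge2$, we construct parameters $(n,p,T)$ whose optimal allocation is unique up to permutation and has exactly $L$ share sizes. These instances have very large $n$ and $T$, and $p$ close to $1$. For approximate optimality, the answer is two. When $T\ge2$, two share sizes always come within an absolute constant factor of the minimum failure probability, whereas a single share size can lose a factor approaching $n/3$.

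## I. INTRODUCTION

Suppose that a data object of unit size is encoded and placed on $n$ storage nodes. Node $i$ receives a share of size $x_i\ge0$, and the shares may total at most $T$. A data collector later reaches each node independently with probability $p$. With a suitable code, recovery fails exactly when the shares it reaches total less than $1$. An allocation is optimal if it minimizes the probability of this event.

Since the nodes are identical, one might expect some optimal allocation to be *symmetric*, with all nonzero shares equal. Leong, Dimakis, and Ho [1] report a counterexample: at $(n,p,T)=(5,\frac23,\frac73)$, the allocation $\{\frac23,\frac23,\frac13,\frac13,\frac13\}$ beats every symmetric one. This counterexample has just two share sizes, and at most two are needed whenever $n\le4$ [2, Table II]. Is there a fixed number of share sizes that always suffices? Such a bound would reduce the problem to a bounded number of sizes and multiplicities. There is also a precedent. If the weights are equal and the probabilities vary with a fixed sum, then three distinct probabilities suffice to maximize a tail [3].

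**Our Contribution:** We show that there is no such bound. The proof is a recursive construction that embeds an allocation problem in a larger one. Most nodes of the larger system hold a common share, and a few hold slightly less. We choose the parameters so that the optimal shortfalls form a scaled copy of the optimal allocation for the smaller system. Each step therefore adds one share size.

We then show that, for $T\ge2$, all share sizes beyond the second are together worth at most a constant factor. Any allocation can be replaced by one with at most two share sizes, whose failure probability is at most an absolute constant times as large for all $p$ simultaneously. No such constant exists for symmetric allocations.

**Related Work:** The closest work is [1] and its extended version [2]. They bound the additive suboptimality of spreading the budget evenly over all nodes, and find the best symmetric allocation for a wide range of parameters. Daskalakis et al. [4] give an additive approximation scheme that allows unequal probabilities. Our guarantees are multiplicative, so they remain informative when failure is rare.

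Two conjectures predict symmetric optima in neighboring settings. Csóka's conjecture [5], proved in several regions by Fokkink, Meester, and Pelekis [6], concerns $pT\le1$ with unlimited nodes. A conjecture in [2] concerns access to a random subset of fixed size. That model is tied to fractional matchings [7], and Wen and Lv [8] settle further cases of it through their proof of the Manickam–Miklós–Singhi conjecture. Our examples have independent access and $pT>1$, so they contradict neither conjecture.

From Alon, Huang, and Sudakov [9] we borrow the idea of counting positive sums by joining a largest term to a random set of other terms. We also use a version of Feige's inequality [10] for sampling without replacement, which we prove by the fourth moment method of He, Zhang, and Zhang [11]. Sharp bounds for independent variables are now known [12], but we need only a positive constant.

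Section II sets up the notation and states the three theorems. Section III contains the proofs.

## II. PROBLEM DEFINITION AND MAIN RESULTS

We use the following notation:

- $n$: number of nodes, with $[n]\triangleq\{1,\dots,n\}$
- $p$: access probability, $0<p<1$
- $T$: storage budget, $1\le T\le n$
- $x(S)$: the sum $\sum_{i\in S}x_i$, and likewise for other vectors
- $a^+,a^-$: the numbers $\max(a,0)$ and $\max(-a,0)$

An *allocation of budget $T$* is a vector $x\in[0,\infty)^n$ with $x([n])\le T$. Its *share sizes* are its distinct nonzero entries. A set $S\subseteq[n]$ *fails* if $x(S)<1$, and *succeeds* otherwise. Let $N_r(x)$ be the number of failing sets of size $r$. The failure probability is

$$P_F(x,p)=(1-p)^n\sum_{r=0}^nN_r(x)\Big(\frac p{1-p}\Big)^r.\tag{1}$$

Problem $\Pi(n,p,T)$ asks for an allocation of budget $T$ that minimizes (1). *Maximal spreading* is the allocation with every $x_i=T/n$.

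Our first result shows that the number of share sizes in an optimal allocation is unbounded:

**Theorem 1.** *For every integer $L\ge2$, there are $n,p,T$ with $pT>1$ such that $\Pi(n,p,T)$ has a unique optimal allocation up to permutation, and this allocation has exactly $L$ share sizes. The number $n$ is at most a tower of $L+2$ twos. Moreover, for some $\epsilon>0$, every optimal allocation for $\Pi(n,\tilde p,\tilde T)$ has at least $L$ share sizes whenever $|\tilde p-p|<\epsilon$ and $T\le\tilde T<T+\epsilon$.*

The allocations are explicit. For $L=3$, the shares are in the ratio $195:194:193$, and are held by $10^{20}$, $3$, and $97$ nodes respectively. The last part of the theorem shows that the effect persists on an open set of parameters $(p,T)$.

The next result limits what the additional share sizes can gain:

**Theorem 2.** *There is an absolute constant $C$ with the following property. For $1<T\le n$ and any allocation $x$ of budget $T$, there is an allocation $y$ of budget $T$ with at most two share sizes such that*

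$$N_r(y)\le\frac{CT}{T-1}\,N_r(x)\qquad\text{for all }r.$$

*In particular, if $T\ge2$, then $P_F(y,p)\le2C\,P_F(x,p)$ for every $p$.*

Because the comparison holds for each $r$, it applies to every access model in which the probability of a set depends only on its size. The number two cannot be lowered:

**Theorem 3.** *Let $n\ge4$. For all $p$ and $T$, maximal spreading has at most $n$ times the optimal failure probability. For $T=n-\frac32$, the ratio of the best symmetric failure probability to the optimal one has lower limit at least $n/3$ as $p\to1$.*

We have not optimized the constants. Theorem 1 gives only about $\log^*n$ share sizes, and we do not know the true growth rate. We also do not know whether the number can be unbounded for fixed $p$ and $T$.

## III. ANALYSIS

For an allocation $x$ and a positive integer $k$, define the *shortfalls* $a_i\triangleq1-kx_i$. Then $a_i\le1$, and

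$$S\text{ fails}\iff a(S)>|S|-k.\tag{2}$$

The budget constraint becomes $a([n])\ge n-kT$.

To prove Theorem 1 by induction, we need a property stronger than unique optimality. Let $n,k,w$ be integers with

$$n\ge100,\qquad1\le k\le n/4,\qquad w\ge n^{10},$$

and define the cost $J(x)\triangleq N_k(x)+wN_{k+1}(x)$. An allocation $x^*$ on $n$ nodes with total $T>2$ is *$(k,w)$-rigid* if:

- **(R1)** $0<x_i^*\le1/k$ for all $i$, some $x_i^*<1/k$, and $N_{k+2}(x^*)=0$;
- **(R2)** $J(x)\ge(1+\frac1n)J(x^*)$ for every allocation $x$ of budget $T$ that is not a permutation of $x^*$;
- **(R3)** $J(x)\ge10n\,J(x^*)$ for every allocation $x$ of budget $T$ that has an empty node.

**Lemma 1.** *A $(k,w)$-rigid allocation with total $T$ is, up to permutation, the unique optimal allocation for $\Pi(n,\frac w{w+1},T)$.*

*Proof of Lemma 1:* By (1), the objective is proportional to $Z(x)\triangleq\sum_rN_r(x)w^{r-k}$, which is at least $J(x)$. By (R1), every $k$-set containing a fixed node with $x_i^*<1/k$ fails. Hence $J(x^*)\ge\binom{n-1}{k-1}\ge\frac12\binom n{k-1}$. No set of size above $k+1$ fails for $x^*$, so

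$$Z(x^*)\le J(x^*)+\frac1{w-1}\binom n{k-1}<\Big(1+\frac1n\Big)J(x^*).$$

The claim now follows from (R2). ∎

The induction must exclude competitors that perturb a large number of shares. The next lemma controls such perturbations:

**Lemma 2.** *Let $V$ be a set of size $v\ge2k$, and let the real numbers $(a_i)_{i\in V}$ have sum $-\Delta$. Suppose that $a_i\le\alpha$ for all $i$, where $\alpha\ge0$. Let $\delta$ be the fraction of $k$-subsets of $V$ with positive sum. Then a uniformly random $(k-1)$-subset $B$ of $V$ satisfies*

$$\mathbb E[a(B)^-]\le3\lambda,\qquad\text{where }\lambda\triangleq k\alpha\delta+\frac{k\Delta^+}v.$$

*Proof of Lemma 2:* Choose a uniform $k$-subset $S$ and a uniform element $i$ of $S$. Put $B=S\setminus\{i\}$ and $W=a(S)$. Then $\mathbb E[W^+]\le k\alpha\delta$ and $\mathbb E[W^-]=\mathbb E[W^+]+k\Delta/v\le\lambda$. Also,

$$\mathbb E[W\mid i]=\frac{(v-k)a_i-(k-1)\Delta}{v-1}.$$

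Since $v-k\ge v/2$, this gives $a_i^+\le2\,\mathbb E[W^+\mid i]+2k\Delta^+/v$, and so $\mathbb E[a_i^+]\le2\lambda$. Finally, $a(B)^-\le W^-+a_i^+$. ∎

Lemma 3 is the inductive step. In its construction, each node with a positive shortfall creates about $\Gamma$ failing $k$-sets. The weight $w$ makes it optimal to use exactly $m$ such nodes. Counting the failing $(k+1)$-sets then reproduces the cost function of the smaller problem.

**Lemma 3.** *Let $y$ be an $(\ell,v)$-rigid allocation on $m$ nodes, with total $T'$ and cost function $J'=N_\ell+vN_{\ell+1}$. Put*

$$n=m+v,\qquad k=m-\ell-1,\qquad\Gamma=\binom{n-1}{k-1},\qquad w=\Big\lfloor\frac\Gamma{2J'(y)}\Big\rfloor.$$

*Then the allocation*

$$x_i^*=\frac1k\Big(1-\frac{y_i}{T'-1}\Big)\quad(i\le m),\qquad x_i^*=\frac1k\quad(m<i\le n)$$

*is $(k,w)$-rigid, and has exactly one more share size than $y$.*

*Proof of Lemma 3:* Write $J_0=J'(y)$ and $U=T'/(T'-1)\in(1,2)$. The shortfalls of $x^*$ are nonnegative and sum to $U$, so its total is $T=(n-U)/k$. We have $n>v\ge m^{10}$ and $\frac m2+1\le k\le m-2$. In particular, $T>2$ and $k\le n/4$. From $J_0\le2^mn$ and $\Gamma\ge(n/m)^{m/2}$, we obtain

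$$\frac\Gamma{J_0}\ge\frac1n\Big(\frac n{4m}\Big)^{m/2}\ge n^{m/4-1}\ge n^{24}.$$

Therefore $w\ge n^{10}$, and

$$\Gamma/4\le wJ_0\le\Gamma/2.\tag{3}$$

We will also use the union bound

$$\binom{n-1-s}{k-1}\ge\Big(1-\frac{sm}n\Big)\Gamma\qquad(0\le s\le n-1).\tag{4}$$

*Property (R1).* Since $0<y_i\le1<T'-1$, the first $m$ shares lie strictly between $0$ and $1/k$. This also proves the claim about share sizes. Since $U<2$, (2) gives $N_{k+2}(x^*)=0$.

*The cost of $x^*$.* A failing $k$-set must meet $[m]$, so $N_k(x^*)\le m\Gamma$. A $(k+1)$-set $S$ fails iff $y(S\cap[m])>T'-1$, that is, iff $R=[m]\setminus S$ fails for $y$. Such an $S$ has $|R|-\ell$ nodes outside $[m]$, and (R1) for $y$ forces $|R|\le\ell+1$. Thus $N_{k+1}(x^*)=N_\ell(y)+vN_{\ell+1}(y)=J_0$, and

$$J(x^*)\le m\Gamma+wJ_0\le(m+\tfrac12)\Gamma.\tag{5}$$

*Property (R3).* Suppose that $x$ has an empty node. By Markov's inequality, a uniform $k$-subset of the other nodes fails with probability at least

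$$1-\frac{kT}{n-1}=\frac{U-1}{n-1}\ge\frac1{mn},$$

where we used $T'\le m$. There are $\binom{n-1}k\ge\Gamma$ such subsets, and adding the empty node preserves failure. Hence $J(x)\ge w\Gamma/(mn)\ge n^8\Gamma\ge10nJ(x^*)$.

*Property (R2).* Let $x$ have budget $T$ and satisfy $J(x)<(1+\frac1n)J(x^*)$. We must show that it is a permutation of $x^*$. By (5),

$$J(x)<m\Gamma+wJ_0+\Gamma/m^2\le(m+\tfrac23)\Gamma.\tag{6}$$

Order the nodes so that the shortfalls of $x$ satisfy $a_1\ge\dots\ge a_n$. Put

$$V=[n]\setminus[m],\qquad\Delta=-a(V),\qquad\alpha=a_{m+1}^+.$$

The budget constraint gives $a([m])\ge U+\Delta$. We proceed in three steps.

*Step 1: The shortfalls in $V$ are controlled by $\Delta$.* Define $\delta$ and $\lambda$ as in Lemma 2. By (4), $\binom vk=\frac vk\binom{v-1}{k-1}\ge\frac{v\Gamma}{2k}$. Thus (6) gives $\delta\le2m^2/v$, and so $k\delta\le1/(20m)$.

Suppose that $\alpha>0$. By Lemma 2, at most $(3\lambda/\alpha)\Gamma$ of the $(k-1)$-subsets $B$ of $V$ have $a(B)\le-\alpha$. Every other $(k-1)$-subset of $V\setminus\{m+1\}$ forms a failing $k$-set with each of the nodes $1,\dots,m+1$. Using (4), we get

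$$N_k(x)\ge(m+1)\Big(1-\frac{m^2}n-\frac{3\lambda}\alpha\Big)\Gamma.$$

Comparison with (6) yields $3\lambda/\alpha\ge\frac1{3(m+1)}-m^{-8}\ge\frac3{10m}$. Hence $\alpha\le10m\lambda\le\alpha/2+10m^2\Delta^+/v$, which gives

$$\alpha\le20m^2\Delta^+/v.$$

This bound is also true when $\alpha=0$. It implies $\Delta\ge0$, since $\Delta<0$ would require $\alpha>0$. Consequently,

$$\sum_{i\in V}a_i^-\le v\alpha+\Delta\le21m^2\Delta.\tag{7}$$

*Step 2: The first $m$ shortfalls define an allocation for the smaller problem.* Put $\varepsilon=\Delta/(10m)$, and call a node $i\in V$ *ordinary* if $a_i\ge-\varepsilon/m$. By (7), at most $210m^4$ nodes of $V$ are not ordinary. (If $\Delta=0$, then $a$ vanishes on $V$ and all its nodes are ordinary.)

For $i\le m$, let $b_i=a_i$ if $a_i>\varepsilon$, and $b_i=0$ otherwise. By the ordering, $a_i\ge-\Delta/v\ge-\varepsilon$, so $|b_i-a_i|\le\varepsilon$. With $D=b([m])$ and $\theta=1+\Delta/5$, we have

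$$D\ge U+\tfrac9{10}\Delta\ge U\theta+\tfrac12\Delta.$$

Therefore $y'\triangleq b/(D-\theta)$ is an allocation on $m$ nodes, with total

$$\frac D{D-\theta}\le\frac U{U-1}=T'.\tag{8}$$

Equality in (8) requires $\Delta=0$ and $D=U$.

If $R\subseteq[m]$ fails for $y'$, then $A=[m]\setminus R$ has $b(A)>\theta$, and so $a(A)>1+\Delta/10$. When $|R|=\ell$, the set $A$ is a failing $(k+1)$-set for $x$. When $|R|=\ell+1$, so is $A$ together with any ordinary node. These sets are all distinct, so

$$N_{k+1}(x)\ge\Big(1-\frac{210m^4}v\Big)J'(y')\ge(1-m^{-2})J'(y').\tag{9}$$

*Step 3: The rigidity of $y$ determines $y'$.* If $y'$ had an empty node, then (9), (3), and (R3) for $y$ would give $J(x)\ge5m\,wJ_0\ge\frac54m\Gamma$, contradicting (6). Thus $a_i>\varepsilon$ for all $i\le m$. Each of these nodes forms a failing set with any $k-1$ ordinary nodes. By (4),

$$N_k(x)\ge m\Big(1-\frac{211m^5}n\Big)\Gamma\ge m\Gamma-\Gamma/m^2.$$

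If $y'$ were not a permutation of $y$, then (9), (3), and (R2) for $y$ would give

$$wN_{k+1}(x)\ge\Big(1+\frac1{2m}\Big)wJ_0\ge wJ_0+\frac\Gamma{8m}.$$

Adding the last two displays contradicts (6), because $m>16$.

So $y'$ is a permutation of $y$, and equality holds in (8). It follows that $\Delta=0$, that $a$ vanishes on $V$, and that $a_i=(U-1)y_i'=y_i'/(T'-1)$ for $i\le m$. Hence $x$ is a permutation of $x^*$. ∎

The starting point extends the allocation $\{1,\frac12,\frac12,\frac12\}$ of [2, Table II]:

*Proof of Theorem 1:* Let $x^*$ consist of $97$ ones and three halves, so that $n=100$ and $T=98.5$. We check that it is $(1,10^{20})$-rigid. Property (R1) is clear, and $J(x^*)=3$. An allocation with a failing pair has cost at least $10^{20}$. An allocation with an empty node and no failing pair has total at least $99>T$. This proves (R3). If $J(x)\le3$, then $97$ shares are at least $1$, and the other three have pairwise sums at least $1$. The budget then forces $x$ to be a permutation of $x^*$. Every other allocation has cost at least $4$, proving (R2).

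Applying Lemma 3 a total of $L-2$ times gives a rigid allocation with $L$ share sizes. We now write $x^*,n,T,w$ for this allocation and its parameters. By Lemma 1, it is uniquely optimal at $p=w/(w+1)$, and $pT>1$. At every stage $w\le2^{n-2}$, so the next number of nodes is $n+w\le2^n$. Since $100$ is less than a tower of four twos, the bound on $n$ follows.

It remains to vary $p$ and $T$. There are finitely many families of successful sets, and each gives a failure probability that is polynomial in $p$. Hence $x^*$ remains uniquely optimal at budget $T$ for all $\tilde p$ near $p$. For each such family, the least budget that makes all its members succeed is attained, being the value of a linear program. Choose $\epsilon$ small enough that none of these values lies in $(T,T+\epsilon)$.

Let $x$ be optimal for $\Pi(n,\tilde p,\tilde T)$, and let $\mathcal F$ be its family of successful sets. Let $Q$ be the set of allocations of budget $T$ for which every member of $\mathcal F$ succeeds. Then $Q$ is convex and nonempty. Each of its members is at least as reliable as $x$, and is therefore a permutation of $x^*$. Thus $Q$ is a single point $\hat x$.

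If $x_i=x_j$, then exchanging $i$ and $j$ preserves $\mathcal F$, so $\hat x_i=\hat x_j$. If $x_i=0$, then emptying node $i$ in $\hat x$ would give a second point of $Q$. Hence $x$ has no empty node and has at least $L$ share sizes. ∎

For Theorem 2, we need sampling estimates with no dependence on $k$. Part (a) below is the variant of Feige's inequality mentioned earlier. Part (b) is a weak form of the Manickam–Miklós–Singhi bound, derived as in [9]. We include proofs for completeness.

**Lemma 4.** *Let $c=10^{-6}$. Suppose that $b_1,\dots,b_N\le\alpha$ have sum zero, and let $S$ be a uniform $\ell$-subset of $[N]$, where $0\le\ell\le N/2$. Then*

$$\text{(a)}\ \ \mathbb P[b(S)\ge-\alpha/2]\ge c,\qquad\text{(b)}\ \ \mathbb P[b(S)\ge0]\ge c\ell/N.$$

*Proof of Lemma 4:* The cases $\alpha=0$ and $\ell=0$ are trivial, so assume $\alpha=1$ and $\ell\ge1$.

(a) Some $\ell$-subset has nonnegative sum, which settles $N<8$. For $N\ge8$, delete the $u=\lceil N/(8\ell)\rceil\le N/4$ smallest numbers. The set $S$ avoids them with probability at least $1-u\ell/N\ge\frac38$. Condition on this event.

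Let $M\ge1$ be the least number such that the remaining values lie in $[-M,M]$, and let $\mu\ge0$ be the conditional mean of $b(S)$. If $M>1$, each deleted value is at most $-M$, so $\mu\ge\ell uM/N\ge M/8$. Thus $\mu+\frac12\ge M/8$ in all cases. It suffices to bound $\mathbb P[X\ge-M/8]$ from below, where $X=b(S)-\mu$.

Let $s^2$ be $\ell$ times the variance of a uniformly chosen remaining value. Then

$$\mathbb E[X^2]=s^2\,\frac{N-u-\ell}{N-u-1}\in[s^2/3,\,s^2].$$

If $s\le M/16$, Chebyshev's inequality gives probability at least $\frac34$. Otherwise we use Hoeffding's comparison [13, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. It gives

$$\mathbb E[X^4]\le3s^4+4M^2s^2\le1027s^4\le10^4\,\mathbb E[X^2]^2.$$

Hölder's inequality gives $\mathbb E[X^2]^3\le(\mathbb E|X|)^2\,\mathbb E[X^4]$. Since $X$ has mean zero, $(\mathbb E|X|)^2=4(\mathbb EX^+)^2\le4\,\mathbb E[X^2]\,\mathbb P[X>0]$. Hence $\mathbb P[X>0]\ge\frac14\cdot10^{-4}$, which proves (a).

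(b) Rescale so that the largest value is $b_1=1$. Condition on $1\in S$, an event of probability $\ell/N$. Apply (a) to the numbers $b_i+\frac1{N-1}$ for $i\ge2$, which sum to zero and are at most $\frac N{N-1}$. With conditional probability at least $c$,

$$b(S)\ge1-\frac{N/2+\ell-1}{N-1}\ge0.\qquad\blacksquare$$

*Proof of Theorem 2:* We take $C=5000/c$. The case $T=n$ is trivial, so assume $T<n$. Increasing shares cannot increase any $N_r$, so assume also that $x([n])=T$. Write $\phi_r(x)=N_r(x)/\binom nr$, which is nonincreasing in $r$. Put

$$k=\lceil n/T\rceil-1\ge1,\qquad t=k/n,\qquad U=n-kT>0,\qquad f=\phi_k(x).$$

Under maximal spreading, the failing sets are exactly those of size at most $k$. This allocation therefore satisfies the required comparison with factor $1/f$.

Any $k$-set $S$ with $x(S)\le kT/n$ fails. If $k>n/2$, apply Lemma 4(b) to $x_i-T/n$ and the complement of $S$. This gives $f\ge c(1-t)\ge c(T-1)/T$, so maximal spreading suffices. If $k\le n/2$, apply it to $T/n-x_i$ and $S$ itself, to get $f\ge ct$. Maximal spreading again suffices if $f\ge1/C$.

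We are left with $ct\le f<1/C$. Put $h=\lceil4f/(ct)\rceil$, so that

$$4f/c\le ht\le5f/c\le10^{-3}.\tag{10}$$

*The structure of $x$.* Order the shortfalls as $a_1\ge\dots\ge a_n$; their sum is $U$. Let $H=\{i\le h:a_i>0\}=[g]$ and $V=[n]\setminus H$. Define

$$D=a(H),\qquad\Delta=D-U,\qquad\mu=\Delta/|V|,\qquad\alpha=a_{g+1}^+.$$

By (10), $|V|\ge n/2\ge4k$. Apply Lemma 4(a) to $(a_i+\mu)_{i\in V}$. A uniform subset $B$ of $V$ of any given size at most $2k$ satisfies

$$\mathbb P\big[a(B)\ge-|B|\mu-\tfrac12(\alpha+\mu)\big]\ge c.\tag{11}$$

We claim that $\alpha\le2k\mu$. If $\alpha=0$, then $\mu\ge0$ and the claim holds. Otherwise $g=h$. Suppose that $\alpha>2k\mu$. By (11), a uniform $k$-set with exactly one node in $H$ has shortfall at least $\alpha/2-(k-\frac12)\mu>0$ with probability at least $c$. Such sets form a fraction at least $ht(1-ht)\ge ht/2$ of all $k$-sets. Then $f\ge cht/2\ge2f$, a contradiction.

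The claim gives $\Delta\ge0$, and hence $U\le D\le h$. Since $\mu\le2\Delta/n$, (11) now yields

$$\mathbb P[a(B)\ge-8t\Delta]\ge c.\tag{12}$$

By (10), we have both $8t\Delta<1$ and $8t\Delta\le\Delta/U$.

*The replacement.* Let $d=8h\le n$. Define $y$ by giving the reduced share $(1-U/d)/k$ to $d$ nodes, and $1/k$ to the rest. Its total is $T$. We compare $\phi_r(y)$ with $\phi_r(x)$ in three ranges.

*Case $r<k$.* A uniform $(k-1)$-set avoids $H$ with probability at least $\frac12$. By (2) and (12), $\phi_r(x)\ge\phi_{k-1}(x)\ge c/2\ge(c/2)\phi_r(y)$.

*Case $r=k$.* A failing $k$-set for $y$ contains a reduced share, so $\phi_k(y)\le dt\le40f/c$.

*Case $r=k+j$ with $j\ge1$.* Put $\theta=j/U$. An $r$-set fails for $y$ iff it contains more than $\theta d$ reduced shares. We may therefore assume that $\theta<1$ and $\theta d<r$. Since $\theta d\ge8j$, this implies $r\le2k$. Put $\tau=r/n$ and $\beta=\tau/\theta$, so that $\beta\le2tU\le1/500$. With $s=\lfloor\theta d\rfloor+1$, a union bound gives

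$$\phi_r(y)\le\binom ds\tau^s\le(e\beta)^s\le(e\beta)^{8\theta h}.\tag{13}$$

To bound $\phi_r(x)$ from below, let

$$u=\max\Big(1,\Big\lfloor\frac1{2\theta}\Big\rfloor\Big)\ge\frac1{4\theta},\qquad\ell=\lfloor g/u\rfloor\le4\theta h<\frac r2.$$

Divide the first $\ell u$ nodes into $\ell$ consecutive blocks of size $u$, and let $A$ contain one node from each block. By the ordering,

$$u\,a(A)\ge u\sum_{i=1}^\ell a_{iu}\ge\sum_{i=u}^ga_i\ge D-(u-1).$$

If $u=1$, then $a(A)=D>\theta D$. If $u\ge2$, then $a(A)>2\theta D-1\ge\theta D$, because $\theta D\ge j\ge1$. In both cases,

$$a(A)>\theta D=j+j\Delta/U\ge j+8t\Delta.$$

By (2) and (12), a uniform $r$-set $S$ fails with probability at least $c$ given that $S\cap H=A$. Since $\ell<r/2$, we also have

$$\mathbb P[S\cap H=A]\ge(\tau/2)^\ell(1-h\tau)\ge\tfrac12(\tau/2)^\ell.$$

Summing over the $u^\ell$ choices of $A$ gives

$$\phi_r(x)\ge\frac c2\Big(\frac{u\tau}2\Big)^\ell\ge\frac c2\Big(\frac\beta8\Big)^{4\theta h}.$$

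As $\beta\le1/500$, we have $(e\beta)^2\le\beta/8$. Comparison with (13) gives $\phi_r(y)\le(2/c)\phi_r(x)$, which completes the proof. ∎

The upper bound in Theorem 3 is an application of Katona's cycle argument [14]:

*Proof of Theorem 3:* Maximal spreading is optimal if $T=n$. Otherwise let $k=\lceil n/T\rceil-1$, take any allocation of budget $T$, and place the nodes in a uniformly random cyclic order. The $n$ arcs of length $k$ hold at most $kT/n<1$ on average, so at least one fails. Each arc is a uniform $k$-set. Hence $\phi_r\ge\phi_k\ge1/n$ for $r\le k$, which proves the first assertion.

Now let $T=n-\frac32$ and $z=p/(1-p)$. The allocation $\{1,\dots,1,\frac12,\frac12,\frac12\}$ has failure probability $(1-p)^n(1+3z)$. A symmetric allocation with at least two empty nodes fails with probability at least $(1-p)^n(1+z)^2$. Every other symmetric allocation has all shares below $1$, and fails with probability at least $(1-p)^n(1+nz)$. The ratio in question is therefore at least

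$$\frac{\min\{(1+z)^2,\;1+nz\}}{1+3z},$$

which tends to $n/3$ as $p\to1$. ∎
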